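# A Tight Lower Bound for High-Accuracy Optimal Transport by APDRCD with Monotone Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far tuning can improve the *accelerated primal-dual randomized coordinate descent* (APDRCD) algorithm of Guo, Ho and Jordan for optimal transport (OT) with $n$ atoms and accuracy $\varepsilon$. For nearly uniform marginals, the dual objective is about $n$ times less curved at its minimizer than their analysis assumes. This suggests that longer steps should reduce the complexity from $\widetilde{O}(n^{5/2}/\varepsilon)$ to $\widetilde{O}(n^{2}/\varepsilon)$. We show that they do not when $\varepsilon\le 1/n$. Consider any predetermined monotone schedule of steps, each at most $n$ times the published step, with the standard coupling between step size and momentum. We construct an instance with nearly uniform marginals on which, with probability at least $1/2$, the algorithm needs $\widetilde{\Omega}(n^{3/2}/\varepsilon)$ row and column updates to meet its stopping rule. The instance passes momentum along a chain of shrinking blocks until one entry of the transportation plan overflows. After a constant is added to the costs, an increasing schedule matches this bound up to logarithmic factors. Finally, we show that the published constant step can require $\exp(\varepsilon^{-1/4})$ iterations on four atoms.

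## 1 Introduction

Entropic regularization turns optimal transport into an unconstrained dual problem whose partial derivatives are row and column sums (Cuturi, 2013). For bounded costs, the Sinkhorn algorithm uses this structure to find an $\varepsilon$-approximate plan in $\widetilde O(n^2/\varepsilon^2)$ operations (Altschuler et al., 2017; Dvurechensky et al., 2018). Accelerated primal-dual gradient methods need $\widetilde O(n^{5/2}/\varepsilon)$ operations (Dvurechensky et al., 2018; Lin et al., 2019). Guo et al. (2020) introduced APDRCD, which samples one row or column per iteration, and stated the same bound for it: $\widetilde O(n^{3/2}/\varepsilon)$ iterations, each evaluating a sum of $n$ terms.

The extra factor $\sqrt n$ is not intrinsic to OT. Other algorithms need only $\widetilde O(n^2/\varepsilon)$ operations (Blanchet et al., 2018; Jambulapati et al., 2019), and minimum-cost flow can be solved in almost linear time (Chen et al., 2022). For APDRCD the factor looks especially easy to remove. The algorithm uses the smoothness constant $4/\eta$, where $\eta$ is the regularization parameter. With nearly uniform marginals, every coordinate has curvature about $1/(n\eta)$ at the optimum. Steps that are $n$ times longer would save exactly $\sqrt n$.

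The dual is a sum of exponentials, however, so its curvature away from the optimum is unbounded. The closest earlier work addresses this difficulty. Podlipnova et al. (2026) bound the curvature by an affine function of the optimality gap, and obtain an accelerated block method whose steps increase on a deterministic schedule. Lobanov (2026) gives accelerated coordinate methods for all convex functions with such a curvature bound. For transport, the resulting guarantees retain the factor $\sqrt n$. Lobanov also proves a lower bound for the general function class, but not for transport duals. Lin et al. (2019) show that dual solutions can have large Euclidean norm, which limits the standard analysis but does not bound the running time from below. To our knowledge, it was not known whether a better schedule could remove the factor.

**Our contributions.** We prove three results. All assume that $\varepsilon$ is sufficiently small and that $4\le n\le1/\varepsilon$.

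1. Every predetermined monotone schedule with steps at most $n$ times the published one needs $\widetilde\Omega(n^{3/2}/\varepsilon)$ iterations, with probability at least $1/2$, on some instance. The marginals of this instance are within a factor $1\pm\widetilde O(\varepsilon)$ of uniform. This is our main result.

2. An increasing schedule stops within $\widetilde O(n^{3/2}/\varepsilon)$ iterations with probability $1-o(1)$, provided that the initial plan has mass at most two. The lower bound is therefore tight. The argument is close to that of Podlipnova et al. (2026), and we include it to cover the same algorithm and stopping rule.

3. With its published step, APDRCD can need $\exp(\varepsilon^{-1/4})$ iterations for $n=4$, so the guarantee of Guo et al. (2020) does not hold as stated. For $n=4$, every constant step in our range needs $\widetilde\Omega(\varepsilon^{-3/2})$ iterations on some instance.

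The main construction uses two familiar ideas. Accelerated methods behave like mechanical systems (Su et al., 2016), and a chain of elastic bodies with slowly decreasing masses transfers most of its energy to the lightest one (Kerwin, 1972). We build such a chain from atoms of nearly equal mass, show that it survives random coordinate sampling, and turn its output into a failure of the algorithm.

**Organization.** Section 2 sets up the dual problem. Section 3 gives the lower bound and the matching upper bound. Section 4 treats constant steps, and Section 5 discusses the scope of the results. The longer proofs are in Appendix A.

**Notation.** We write $N=2n$. The Euclidean norm is $\|\cdot\|$, and $\|C\|_\infty$ is the largest entry of $C$. We write $\mathbb E_k$ for expectation given the coordinates sampled before iteration $k$. Asymptotic notation refers to $\varepsilon\to0$, uniformly over $4\le n\le1/\varepsilon$. A tilde hides powers of $\log(1/\varepsilon)$.

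## 2 Problem Setup

### 2.1 Entropic Regularized OT

Given a nonnegative cost matrix $C$ with $\|C\|_\infty=1$ and two probability vectors, the OT problem minimizes $\langle C,X\rangle$ over their couplings. The scheme of Guo et al. (2020) sets $\eta=\varepsilon/(4\log n)$ and mixes each marginal with the uniform distribution, giving the latter weight $\varepsilon/64$. It then runs APDRCD on the regularized problem until the $\ell_1$ marginal error is at most $\varepsilon/16$, and rounds the result.

We write $r,l$ for the marginals after mixing. Any probability vector with entries at least $\varepsilon/(64n)$ arises in this way, so we specify $r,l$ directly.

### 2.2 Rescaled Dual Problem

The dual objective is
$$\varphi(\alpha,\beta)=\eta\sum_{i,j}e^{(\alpha_i+\beta_j-C_{ij})/\eta-1}-\langle\alpha,r\rangle-\langle\beta,l\rangle .$$
We regard the $n$ rows and $n$ columns as $N$ distinct coordinates. Set $y=(\alpha,\beta)/\eta$, $b=n(r,l)$ and $c_{ij}=C_{ij}/\eta+1-\log n$. Then $n\varphi/\eta$ equals
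$$F(y)=\sum_{i,j}X_{ij}(y)-\langle b,y\rangle,\qquad X_{ij}(y)=e^{y_i+y_j-c_{ij}},$$
where $i$ ranges over rows and $j$ over columns. The matrix $X(y)$ is $n$ times the usual plan. Put
$$R=1/\eta+1-\log n,\qquad \ell=\log R .$$
We have $n\le1/\varepsilon\le R\le4\ell/\varepsilon$. Any costs $c_{ij}\in[0,R]$ with maximum $R$ correspond to a valid $C$ with $\|C\|_\infty=1$.

## 3 Complexity of APDRCD with Step-Size Schedules

Section 3.1 defines the algorithm, and Section 3.2 analyzes the blocks from which our instances are built. Sections 3.3 and 3.4 state the two bounds.

### 3.1 APDRCD with a Schedule

A *schedule* is a deterministic sequence $h_k\in(0,1/4]$, which may depend on $n$ and $\varepsilon$. It corresponds to using the smoothness constant $L_k=1/(n\eta h_k)$ for $\varphi$.

> **Algorithm 1.** Start from $x^0=z^0=0$ and $t_{-1}=0$. For $k=0,1,\dots$:
>
> 1. Let $a_k>0$ solve $N^2a_k^2=h_k(t_{k-1}+a_k)$. Set $t_k=t_{k-1}+a_k$ and $\theta_k=a_k/t_k$.
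> 2. Set $y^k=(1-\theta_k)x^k+\theta_kz^k$ and $\bar X^k=t_k^{-1}\sum_{j\le k}a_jX(y^j)$.
> 3. Sample a coordinate $i_k$ uniformly, and let $g_k=\nabla_{i_k}F(y^k)$.
> 4. Set $x^{k+1}=y^k-h_kg_ke_{i_k}$ and $z^{k+1}=z^k-Na_kg_ke_{i_k}$.

The *marginal error* of $\bar X^k$ is the $\ell_1$ distance from its vector of row and column sums to $b$. The stopping iteration $K$ is the first $k$ at which this error is at most $n\varepsilon/16$. In the proofs we continue the sequences past $K$.

For constant $h_k$ we get $\theta_0=1$, $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$ and $a_k\propto1/\theta_k$. The choice $h_k=1/(4n)$ is thus the algorithm of Guo et al. (2020). We take the primal point to be the plan derived in their Section 2.2, and the unsampled coordinates of $x^{k+1}$ to equal those of $y^k$, as in their proofs.

We will use two consequences of the updates. First,
$$\frac{a_k}{\sqrt{t_k}}=\frac{\sqrt{h_k}}N,\qquad \frac{\sqrt{h_k}}{2N}\le\sqrt{t_k}-\sqrt{t_{k-1}}\le\frac{\sqrt{h_k}}{N}.\tag{1}$$
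Second, let $\zeta^k=\log X_{ij}(y^k)$. If neither $i$ nor $j$ is sampled in iterations $k,\dots,k'-1$, then
$$t_{k'}\zeta^{k'}=t_k\zeta^k+(t_{k'}-t_k)(z_i^k+z_j^k-c_{ij}).\tag{2}$$

### 3.2 Clusters

Let $\sigma_i=1$ for rows and $\sigma_i=-1$ for columns. A *cluster* $B$ of size $M$ and imbalance $f$ consists of $M$ rows and $M$ columns, with internal costs $c_{ij}=\log M$ and marginals $b_i=1+f\sigma_i$. It is *balanced* if $f=0$, and it is a *pair* if $M=1$.

Our instances are disjoint unions of clusters with $\sum Mf=0$. Entries between different clusters have cost $R$, except for designated *links*. An entry is *active* at iteration $k$ if $X_{ij}(y^k)>R^{-12}$. A cluster is *touched* when an entry joining it to another cluster is active.

Let $\psi(u)=e^u-1-u$. This function is nonnegative and satisfies
$$e^u\le\tfrac32+2\psi(u),\qquad|\psi'(u)|\le1+2\psi(u),\qquad\psi(u)\ge|u|-1.\tag{3}$$
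The internal energy and the position of a cluster are
$$G_B(y)=\frac1M\sum_{\text{rows }i,\ \text{columns }j\text{ of }B}\psi(y_i+y_j),\qquad \bar y=\frac1{2M}\sum_{i\in B}\sigma_iy_i .$$
We use a bar in the same way for other vectors. A cluster with little internal energy is nearly rigid.

**Lemma 3.1.** *Suppose $G_B(y)\le g\le R$, and let $\rho=g/M+2\ell$. Then $y_i\le\sigma_i\bar y+\rho$ for all $i\in B$, and the average of the row coordinates is at least $\bar y-\rho$. If $g\le1$, then $|y_i-\sigma_i\bar y|=O(\sqrt g)$.*

*Proof.* Let $u$ and $v$ be the averages over rows and over columns. Jensen's inequality gives $\psi(u+v)\le g/M$, and $\psi(y_i+v)\le g$ for each row $i$. We have
$$u-\bar y=(u+v)/2,\qquad y_i-\bar y=(y_i+v)-(u+v)/2.$$
The claims follow from (3) and the quadratic growth of $\psi$ on bounded intervals. Columns are symmetric. ∎

Next let $B$ be a union of clusters. Let $G$ be the sum of their internal energies and of some links between them. Restrict all vectors to $B$, and put $\xi^k=\nabla F(y^k)-\nabla G(y^k)$. Let $P$ be the identity or, if $B$ is one cluster, the orthogonal projection onto $\sigma^\perp$. Define $V_0=G(0)$ and, for $k\ge1$,
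$$V_k=G(x^k)+\frac{\|Pz^k\|^2}{2t_{k-1}}.$$
The next lemma is a local form of the usual potential argument (Fercoq and Richtárik, 2015; Nesterov and Stich, 2017).

**Lemma 3.2.** *If $h_kV_k\le1/4$, then*
$$G(y^k)\le2\big(G(x^k)+G(0)+\sqrt{h_kV_k}\big).\tag{4}$$
*If $h_k(3+4G(y^k))\le1$ and $\|\xi^k\|_\infty\le1/4$, then*
$$\mathbb E_kV_{k+1}\le V_k+\theta_k\big(G(0)-\langle Pz^k,\xi^k\rangle\big)+\frac{2h_k}N\|\xi^k\|^2-\frac18\mathbb E_k\big[h_kg_k^2\mathbf 1_{i_k\in B}\big].\tag{5}$$

*Proof.* Convexity gives $G((1-\theta_k)x^k)\le G(x^k)+G(0)$. By (1), adding $\theta_kz^k$ changes each exponent in $G$ by at most $\epsilon=\sqrt{h_kV_k}/n\le1/8$. By (3), each value $\psi$ then becomes at most $2\psi+2\epsilon$. Each link entry at most doubles. The $\psi$ terms have total weight at most $n$, which proves (4).

Suppose that $i=i_k\in B$. At $y^k$ we have
$$\partial_i^2G=1+\partial_iG\le\tfrac32+2G\le1/(2h_k).$$
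A step that decreases $y_i$ decreases this curvature. A step that increases $y_i$ starts from curvature at most $5/4$ and has length at most $5/16$, so the curvature stays below $2\le1/(2h_k)$. In both cases,
$$G(x^{k+1})\le G(y^k)-\tfrac34h_kg_k^2+h_kg_k\xi_i^k .$$
Since $P\nabla G=\nabla G$ and $N^2a_k^2=h_kt_k$,
$$\tfrac12\mathbb E_k\|Pz^{k+1}\|^2\le\tfrac12\|Pz^k\|^2-a_k\langle z^k,\nabla G(y^k)\rangle-a_k\langle Pz^k,\xi^k\rangle+\tfrac12t_k\mathbb E_k[h_kg_k^2\mathbf 1_{i_k\in B}].$$
Convexity also gives
$$t_kG(y^k)-a_k\langle z^k,\nabla G(y^k)\rangle\le t_{k-1}G(x^k)+a_kG(0).$$
Combining these three inequalities with $g\xi\le g^2/8+2\xi^2$ and dividing by $t_k$ proves (5). ∎

Until it is touched, a cluster moves along a nearly deterministic path.

**Lemma 3.3.** *Let $B$ be a cluster with $|f|\le1/8$, and let $P$ project onto $\sigma^\perp$. Suppose that $1\le t\le R^2$, that $h_k\le\hat h\le 1/4$ for all $k$, and that*
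$$\mu:=Mf^2\sqrt{\hat ht}+R^{-8}\le\nu\le1/100.$$
*With probability $1-O(\mu/\nu)$, the following bounds hold at every $k$ such that $t_k\le t$ and $B$ was not touched before iteration $k$:*
$$V_k\le\nu,\qquad\max_{i\in B}|y_i^k-\sigma_i\bar y^k|=O(\sqrt\nu),$$
$$|\bar z^k-ft_k|+|\bar y^k-ft_k/2|=O\big(\sqrt t\,(\sqrt\nu/M+|f|)\big).$$

The proof is in Appendix A.1. We have two ways to prevent the algorithm from stopping.

**Lemma 3.4.**

*(i) If a cluster is untouched through iteration $k$, then $\bar X^k$ has marginal error at least $2M|f|-R^{-10}$.*

*(ii) Suppose that $a_{k_0}\ge R^{-2}$ and that an entry of $X(y^{k_0})$ is at least $e^{\zeta}$, where $\zeta\ge\ell^2/10$. Then the marginal error is at least $n$ for all $k_0\le k\le e^{\zeta/3}$.*

*Proof.* In (i), the total row mass and total column mass of the cluster differ by at most $n^2R^{-12}$, while their targets differ by $2M|f|$. In (ii), equation (1) gives $t_k\le(k+1)^2$. Hence $\bar X^k$ has an entry of at least $R^{-2}e^\zeta/(k+1)^2\ge2n$. ∎

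### 3.3 Lower Bound

**Theorem 3.5.** *There are absolute constants $\kappa,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $4\le n\le1/\varepsilon$. For every nondecreasing or nonincreasing schedule $h_k\in(0,1/4]$, there is an instance with*
$$\|C\|_\infty=1,\qquad\max_i|b_i-1|\le\varepsilon\ell^\kappa,\qquad\sum_{i,j}X_{ij}(0)\le2n,$$
*on which Algorithm 1 satisfies*
$$\mathbb P\Big(K\ge\frac{n^{3/2}}{\varepsilon\,\ell^{\kappa}}\Big)\ge\frac12 .$$

The proof is in Appendices A.2 and A.3. We outline it here, ignoring logarithmic factors.

Two large clusters with imbalance about $\varepsilon$ prevent stopping until $t_k\approx\varepsilon^{-2}$. By (1), a schedule that gets there in far fewer than $n^{3/2}/\varepsilon$ iterations must use steps $h\gg1/n$. By that time, a cluster of size $1/h\ll n$ with a similar imbalance has acquired kinetic energy about $1/h$. This energy is harmless while it is spread over the whole cluster.

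We let the cluster strike a slightly smaller one, which strikes another, and so on. Each collision acts through a small fraction of the smaller cluster's columns. This makes the force between the clusters nearly constant and the collision nearly elastic. The losses are summable, so almost all the energy reaches a cluster of constant size. Its coordinates then move a constant distance every $N$ iterations. Three further pairs turn an unusually long gap between samples into an exponentially large entry. Polylogarithmically many copies of this construction make such an entry likely.

### 3.4 Matching Upper Bound

**Theorem 3.6.** *Let $4\le n\le1/\varepsilon$. Suppose that $0\le c_{ij}\le2R$, $\min_ib_i\ge\varepsilon/64$ and $\sum_{i,j}X_{ij}(0)\le2n$. Each of the following holds with probability $1-o(1)$.*

*(i) The nondecreasing schedule $h_k=\dfrac{R+\min\{t_{k-1},R^2\}}{nR^2\ell^2}$ gives $K=\widetilde O(n^{3/2}/\varepsilon)$.*

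*(ii) The constant schedule $h_k=1/(nR\ell^2)$ gives $K=\widetilde O(n^{3/2}/\varepsilon^{3/2})$.*

The proof is in Appendix A.4. The instances of Theorem 3.5 satisfy these assumptions. So does every instance from Section 2.1 after adding $\varepsilon/2$ to all entries of $C$, which leaves the optimal plans unchanged.

## 4 An Example with Four Atoms

Constant steps fail on a much simpler instance. Take four pairs with imbalances $f,-f,f/2,-f/2$ and no links. The matrix $C$ equals $1$ off the diagonal and $\eta(\log4-1)$ on it.

**Proposition 4.1.** *Let $n=4$, let $\varepsilon$ be sufficiently small, and let $h_k=h\le1/4$ be constant. For a suitable $f$, with probability at least $1/2$, we have $K\ge\varepsilon^{-3/2}/\ell^4$.*

*For the published step $h=1/16$ and a suitable $f$, with probability at least $1/2$, the marginal error is at least $n\varepsilon$ for all $k\le\exp(\varepsilon^{-1/4})$.*

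The proof is in Appendix A.5. Theorem 3.6(ii) shows that the exponent $3/2$ is sharp. The second statement gives expected marginal error at least $\varepsilon/2$ in the original scaling, contradicting Theorem 3.3 of Guo et al. (2020). Their proof uses their Lemma 2.1, which asserts global smoothness of $\varphi$. That assertion fails because the curvature of the exponential is unbounded.

## 5 Discussion

For $\varepsilon\le1/n$, the best monotone schedule for Algorithm 1 takes $\widetilde\Theta(n^{3/2}/\varepsilon)$ iterations in the worst case over the instances of Theorem 3.6. At $n$ operations per row or column sum, this is the order stated by Guo et al. (2020). It is attained by an increasing schedule, and no monotone schedule improves it even for nearly uniform marginals. We have not tried to reduce the power of the logarithm in the lower bound, which is large.

The lower bound concerns uniform sampling, a step size shared by all coordinates, and the sum-of-exponentials dual. It does not cover line search, restarts, projection or gradient truncation. The last two appear in the accelerated coordinate method of Allen-Zhu and Orecchia (2019) for packing linear programs. It would be interesting to determine the complexity for exactly uniform marginals, for nonmonotone schedules, and for $\varepsilon\gg1/n$.

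## References

Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Mathematical Programming*, 2019.

J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

J. Blanchet, A. Jambulapati, C. Kent, and A. Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717, 2018.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.

O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization*, 2015.

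W. Guo, N. Ho, and M. I. Jordan. Fast algorithms for computational optimal transport and Wasserstein barycenter. *AISTATS*, 2020. arXiv:1905.09952.

A. Jambulapati, A. Sidford, and K. Tian. A direct $\widetilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. *NeurIPS*, 2019.

J. D. Kerwin. Velocity, momentum, and energy transmissions in chain collisions. *American Journal of Physics*, 1972.

T. Lin, N. Ho, and M. I. Jordan. On efficient optimal transport: An analysis of greedy and accelerated mirror descent algorithms. *ICML*, 2019.

A. Lobanov. A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884, 2026.

Y. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 2017.

I. Podlipnova, M. Mashtaler, A. Agafonov, Y. Dorn, and A. Gasnikov. Smooth or separable? Sparse block acceleration for entropy-regularized linear programs. arXiv:2609.32558, 2026.

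W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research*, 2016.

# Appendix

## A Proofs of the Remaining Results

We repeatedly use the following consequence of Doob's inequality. Suppose that $V_k\ge0$ and $\mathbb E_kV_{k+1}\le V_k+\beta_k-D_k$ before a stopping time. Here $D_k\ge0$, and the $\beta_k\ge0$ are deterministic with sum at most $\beta$. Then, up to and including that time,
$$\mathbb P(\max_kV_k>u)\le\frac{V_0+\beta}u,\qquad\mathbb E\sum_kD_k\le V_0+\beta,\tag{6}$$
where the sum runs over the steps taken before stopping.

### A.1 Proof of Lemma 3.3

Stop when $B$ is touched, when $V_k>\nu$, or when $t_k>t$. Before stopping, $\xi^k=-f\sigma+\tilde\xi^k$ with $\|\tilde\xi^k\|\le R^{-10}$. Also $G(0)=0$, and (4) gives $G(y^k)\le1/4$, so (5) applies.

Since $Pz^k\perp\sigma$, equation (1) bounds the sum of the positive terms in (5) by
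$$\sum_k\frac{a_k}{\sqrt{t_k}}\Big(R^{-10}+2\sqrt{\hat h}\,(4Mf^2+2R^{-20})\Big)=O(\mu).$$
By (6), $V_k\le\nu$ throughout with probability $1-O(\mu/\nu)$, and
$$\mathbb E\sum_kh_kg_k^2\mathbf 1_{i_k\in B}=O(\mu).$$
Lemma 3.1 at $x^k$, together with $\theta_k\|Pz^k\|\le\sqrt\nu$, gives the bound on individual coordinates.

Let $d_k=-\sigma_{i_k}g_k\mathbf 1_{i_k\in B}$, so that $\mathbb E_kd_k=2M(f+O(R^{-11}))/N$. The updates give
$$\bar z^k=\frac1{2M}\sum_{j<k}Na_jd_j,\qquad \bar y^k=\frac1{t_k}\sum_{j\le k}a_j\bar z^j+\frac1{2Mt_k}\sum_{j<k}t_jh_jd_j .$$
The stopped martingales $\sum Na_j(d_j-\mathbb E_jd_j)$ and $\sum h_j(d_j-\mathbb E_jd_j)$ have second moments $O(t\mu)$ and $O(\mu)$. With probability $1-O(\mu/\nu)$, their absolute values never exceed $\sqrt{t\nu}$ and $\sqrt\nu$, respectively.

The first bound proves the estimate for $\bar z^k$, since $a_k\le\sqrt t$. Averaging shows that the first term of $\bar y^k$ is $ft_k/2$ up to the stated error. In the second term, the conditional means contribute $O((|f|+R^{-11})\sqrt t)$. Summation by parts against the increasing weights $t_j$ bounds its martingale part by $O(\sqrt\nu/M)$. ∎

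### A.2 Proof of Theorem 3.5

The construction uses a large absolute constant $j_0$, chosen in Appendix A.3, and a constant $\kappa_0$ that depends only on $j_0$. Set
$$\Lambda=\lceil\ell^{\kappa_0+20}\rceil,\qquad t_*=\frac{R^2}{\Lambda^{20}},\qquad h_*=\frac{\Lambda^{14}}n,\qquad K_*=\frac{n^{3/2}R}{\Lambda^{18}}.$$
We prove that $K\ge K_*$ with probability at least $1/2$. An *overflow* means an entry of $X(y^k)$ that is at least $e^{\ell^2}$.

Every instance below contains two *bulk* clusters. The first has size $\lceil n/3\rceil$ and imbalance $\varepsilon$. The second contains all atoms not otherwise used, and its imbalance is chosen so that $\sum Mf=0$. Neither has links. By Lemma 3.4(i), the algorithm cannot stop while the first is untouched.

We always apply Lemma 3.3 with $t=t_*$, $\hat h=1/4$ and $\nu=\Lambda^2\mu$. A bulk cluster will have $|f|\le2\varepsilon$. Since $n\varepsilon\le1$, it then has $\mu=O(\ell\Lambda^{-10})$.

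**Step 1: Choosing a window.** Let $k_*$ be the first index with $t_k>t_*$, or infinity if there is none.

If $k_*\ge K_*$, use only the bulk clusters. With probability $1-o(1)$, Lemma 3.3 bounds every coordinate by $O(\varepsilon t_*+\sqrt{t_*})=o(R)$ up to and including a first touch before $k_*$. Such a touch is then impossible, so $K\ge k_*$.

Now suppose that $k_*<K_*$. By (1), the iterations $k<k_*$ with $h_k\le h_*$ have total weight
$$\sum a_k\le K_*\sqrt{h_*t_*}/N=t_*/(2\Lambda).$$
The other step sizes lie in at most $2\ell$ ranges of the form $[\bar h,2\bar h]$ with $\bar h\ge h_*$. Among the iterations with $t_k\in[t_*/2,t_*]$, one range therefore carries weight at least $t_*/(5\ell)$. These iterations are consecutive because the schedule is monotone. Their existence also shows that $n\ge\Lambda^{14}$.

Let $T$ be the value of $t_k$ at the first of them. Define the *time* $s_k=(t_k-T)/\sqrt T$ and the spacing $H=\sqrt R/\Lambda^2$. The *window* consists of the iterations with $0\le s_k\le(\Lambda+1)H$. Throughout the window,
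$$h_k\in[\bar h,2\bar h],\qquad t_k\le t_*,\qquad t_k/T=1+O(R^{-1/3}),\qquad a_k\ge R^{-2}.$$

Put $\gamma=\sqrt{\bar h}$, $\gamma_k=Na_k/\sqrt T\in[\gamma,2\gamma]$ and $\delta_k=\gamma_k/N=s_k-s_{k-1}$. In the variables $q^k=t_ky^k/T$ and $w^k=z^k/\sqrt T$, the algorithm is exactly
$$w^{k+1}=w^k-\gamma_kg_ke_{i_k},\qquad q^{k+1}=q^k-\gamma_k^2g_ke_{i_k}+\delta_{k+1}w^{k+1}.\tag{7}$$
Thus $q$ acts as a position and $w$ as a velocity.

**Step 2: The instance.** There are two cases.

*Large steps: $\bar h>1/\Lambda$.* Add a *seed* pair with imbalance $f=2\Lambda/\sqrt T$, and a balanced pair. Link the seed's row to the balanced pair's column at cost $f(T+H\sqrt T)/2$.

*Moderate steps: $h_*\le\bar h\le1/\Lambda$.* Define
$$E=\frac1{100\bar h},\qquad M_j=j^4\big\lceil e^{j^{1/4}}\big\rceil,\qquad U_j=\sqrt{E/M_j},\qquad d_j=10j^4U_j^2.$$
Let $J$ be the largest index with $M_J\le E/\ell$. Then $J\to\infty$, and
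$$\frac\Lambda{100}\le E\le\frac n{\Lambda^{14}},\qquad\frac E{\sqrt T}=O(\Lambda^{-4}),\qquad J\le\ell^4,\qquad\ell\le U_J^2\le2\ell.\tag{8}$$
Add $\Lambda$ disjoint *amplifiers*. Amplifier $m\in\{1,\dots,\Lambda\}$ consists of the following parts.

- There are clusters $B_J,\dots,B_{j_0}$ of sizes $M_J,\dots,M_{j_0}$. The *seed* $B_J$ has imbalance $f=2U_J/\sqrt T$, and the others are balanced.
- There are three balanced pairs $(p_i,p_i')$, $i=1,2,3$, where $p_i$ is the row.
- For $j_0\le j<J$, the set $S_j$ consists of $M_j/j^4$ columns of $B_j$. We put $S_{j_0-1}=\{p_1'\}$.
- For $j_0\le j\le J$, *link $j$* joins every row of $B_j$ to every column of $S_{j-1}$. Its cost is $d_j$ for $j<J$. Link $J$ has cost $\omega_m+d_J$, where $\omega_m=f(T+mH\sqrt T)/2$.
- The link $(p_1,p_2')$ has cost $U_{j_0}^2/10$, and the link $(p_2,p_3')$ has cost $\ell^6/(32\gamma^2)$.

A link is called active when one of its entries is active.

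In both cases the added clusters use $o(n)$ atoms and have $\sum Mf=o(n\varepsilon)$. Hence the second bulk cluster has $|f|\le2\varepsilon$, as claimed. All link costs lie in $[20\ell,R]$, and all imbalances are $O(\varepsilon\Lambda^{11})$. The instance therefore has the properties in the theorem for a sufficiently large $\kappa$. Every cluster has $\nu=O(\Lambda^{-2})$.

**Step 3: Regular runs.** Call the run *regular* up to a given iteration if two conditions have held so far. First, the conclusions of Lemma 3.3 hold for every cluster. Second, for every coordinate $i$ and every interval of iterations in the window,
$$\Big|\sum_k(\gamma_k\mathbf 1_{i_k=i}-\delta_k)\Big|\le\frac1\ell\sum_k\delta_k+\ell^3\gamma.\tag{9}$$

There are $O(\Lambda\ell^4)$ clusters, and each violates the first condition with probability $O(\Lambda^{-2})$. In (9), the summands are independent and bounded by $2\gamma$, with total variance at most $2\gamma\sum\delta_k$. Bernstein's inequality gives failure probability $e^{-\Omega(\ell^2)}$ for each of the $R^{O(1)}$ choices of coordinate and interval. Thus the run is regular through the window with probability $1-o(1)$.

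A regular run has four properties.

**(R1)** Up to and including its first touch, a balanced cluster is *at rest*: $|y_i^k|,|z_i^k|\le R^{-2}$. This is Lemma 3.3 with $\nu=\Lambda^2R^{-8}$.

**(R2)** Up to and including its first touch, a seed satisfies
$$\bar z^k=f\big(t_k+o(H\sqrt T)\big),\qquad\bar y^k=\tfrac f2\big(t_k+o(H\sqrt T)\big).$$
Indeed, $\sqrt\nu/(Mf)=O(\Lambda t_*^{1/4})=O(H/\Lambda^2)$.

**(R3)** Over any part of the window of duration $s$, with $\mathrm{err}(s)=s/\ell+\ell^3\gamma$, every coordinate satisfies
$$w_i(s)\le w_i(0)+s+O(\mathrm{err}(s)),$$
$$q_i(s)\le q_i(0)+sw_i(0)+s^2/2+O\big((s+\gamma)\,\mathrm{err}(s)\big).$$
This follows from (7), (9) and $\nabla_iF\ge-b_i\ge-1-1/\ell$. If every entry at $i$ is inactive during these updates, then $\nabla_iF=-1+O(1/\ell)$ and both bounds are equalities. We then say that $i$ *moves freely*.

**(R4)** Every entry of cost $R$ is inactive through the end of the window. Before the window, Lemma 3.3, (R1) and (R2) exclude a first touch. At its start, all coordinates have $|q_i|=o(R)$ and $|w_i|=O(\Lambda)$. The window has duration at most $2\sqrt R/\Lambda$, so (R3) gives $y_i\le o(R)$ throughout.

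By (R4), a regular run does not stop before the window ends. By Lemma 3.4(ii), it remains to produce an overflow within the window.

**Step 4: Large steps.** By (R1) and (R2), the link $(i,j)$ first becomes active at time $(1+o(1))H$. At that iteration,
$$z_i+z_j-c_{ij}=(1+o(1))\Lambda\sqrt T.$$
With conditional probability at least $3/4$, neither endpoint is sampled in the next $\lceil N/10\rceil$ iterations. Equation (2) then makes the exponent at least $\gamma\Lambda/11-12\ell\ge\ell^2$. This proves the theorem in this case.

**Step 5: Moderate steps.** Say that amplifier $m$ *starts* at the first iteration when its seed has $\bar y\ge\omega_m$. On a regular run, none of its links is active earlier, and it starts at time $mH+o(H)$.

**Lemma A.1.** *Condition on any history that is regular up to the start of an amplifier. With probability at least $\ell^{-\kappa_0}$, within further time $\ell^4\sqrt E$, either an overflow occurs or the run ceases to be regular.*

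By (8), $\ell^4\sqrt E=o(H)$. Each attempt therefore ends before the next amplifier starts, and the last ends within the window. Conditioning successively, the probability of a regular run with no overflow in the window is at most $(1-\ell^{-\kappa_0})^\Lambda=o(1)$. This proves the theorem, given the lemma. ∎

### A.3 Proof of Lemma A.1

Let $k_0$ be the starting iteration, and measure time from it. For every coordinate $i$ of the seed, subtract $\omega_m\sigma_i$ from $x_i,y_i,z_i$, and adjust the costs so that all entries are unchanged. Link $J$ now has cost $d_J$. Equations (2) and (7), Lemma 3.2 and (R3) hold in the shifted variables.

Loss of regularity counts as success. We therefore stop all processes if it occurs, and assume regularity in the deterministic arguments. The implied constants in Steps 1–3 do not depend on $j_0$.

**Step 1: Energy and noise.** Apply Lemma 3.2 with $P=I$ to the union $B$ of $B_J,\dots,B_{j_0}$ and the first pair. Include links $J,\dots,j_0$ in $G$. Then $G(0)=o(1)$.

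At $k_0$, the seed has position $O(1)$, because one iteration moves it by $O(1)$. Its velocity is $\bar w=(1+o(1))U_J$ by (R2). Together with Lemma 3.3 and (R1), this gives
$$V_{k_0}=(1+o(1))M_JU_J^2=(1+o(1))E.$$

Let $k_1$ be the first iteration at which $(p_1,p_2')$ is active, the time exceeds $\ell\sqrt E$, or $V_k>1.001E$. Before $k_1$, equation (4) gives $G(y^k)\le3E$. Moreover,
$$\|\xi^k\|\le\sqrt{2M_J}f+R^{-10}\le3\sqrt{E/T}.$$
Since $h_k\le1/(50E)$, inequality (5) applies. Its positive terms sum to at most $o(1)+O(\ell E\sqrt{E/T})=o(E)$. By (6),
$$\mathbb P\Big(\max_{k_0\le k\le k_1}V_k\le1.001E\Big)\ge\frac1{2000},\qquad\mathbb E\sum_{k_0\le k<k_1}\gamma_k^2g_k^2\mathbf 1_{i_k\in B}\le9E.$$

For each $S$ among the sets $B_j$ and $S_j$, consider the martingale parts of
$$\sum_k\gamma_k\sigma_{i_k}g_k\mathbf 1_{i_k\in S}\qquad\text{and}\qquad\gamma^{-1}\sum_k\gamma_k^2\sigma_{i_k}g_k\mathbf 1_{i_k\in S}.$$
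Each coordinate belongs to at most two such sets. By Doob's inequality, the squared maxima of all these stopped martingales have expected sum $O(E)$.

Thus, with probability at least $1/4000$, the energy stays at most $1.001E$ and all these martingales stay $O(\sqrt E)$ in absolute value through $k_1$. We work on this event in Steps 2–4.

**Step 2: Motion of the clusters.** Let $Y_j$ and $W_j$ be the values of $\bar y$ and $\bar w$ on $B_j$. The energy bound gives $\|w\|^2\le2.01E$ on $B$, and hence $|W_j|\le1.01U_j$.

Define the impulse through link $j$ by
$$I_j^k=\sum_{k_0\le k'<k}\delta_{k'}\sum_{(i,i')\in\text{link }j}X_{ii'}(y^{k'}),\qquad I_{J+1}=0.$$
Each $I_j$ is nondecreasing. Over any interval that ends at time $s$, no later than $k_1$, the increments satisfy
$$2M_j\,\Delta W_j=\Delta I_{j+1}-\Delta I_j+O(\sqrt E),\tag{10}$$
$$\Delta I_{j+1}\le|S_j|\,\Delta s+O\big(\sqrt{|S_j|E}\big),\tag{11}$$
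$$\Delta Y_j=\sum_k\delta_kW_j^k+O(\ell+R^{-1/3}U_js).\tag{12}$$
Moreover, (11) is an equality if all internal entries at $S_j$ are inactive during the interval.

To prove (10), sum the velocity update (7) with signs $\sigma_i$ over $B_j$. Internal entries cancel in the conditional mean, and Step 1 bounds the martingale part. The seed's imbalance contributes $O(M_Jf\ell\sqrt E)=o(\sqrt E)$ by (8).

To prove (11), sum the velocity update over $S_j$. The total drift is $|S_j|\Delta s-\Delta I_{j+1}$ minus the nonnegative impulse from internal entries, up to negligible terms. At both ends of the interval, $|\sum_{i\in S_j}w_i|=O(\sqrt{|S_j|E})$ by Cauchy–Schwarz. This gives the inequality and its equality case.

To prove (12), average the position update. Since $\gamma\sqrt E=1/10$, the terms $\gamma_k^2g_k$ have martingale part $O(1)$. Their conditional means contribute
$$O\big(\gamma(I_j+I_{j+1}+\sqrt E)/M_j\big)=O(\ell)$$
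by (11). Converting from $q$ to $y$ gives the remaining error.

For $j_0\le j<J$, define the *overlap* $O_j=Y_{j+1}-Y_j-d_{j+1}$. Lemma 3.1 applies to both clusters with $\rho\le5U_j^2$, because $G(y^k)\le3E$ and $U_j^2\ge\ell$. Hence
$$\text{link }j+1\text{ is active}\ \Longrightarrow\ O_j\ge-30U_j^2.\tag{13}$$
Every link entry is at most $3E\le R$, and some row of $B_{j+1}$ has coordinate at least $Y_{j+1}-5U_j^2$. Thus each $i\in S_j$ satisfies $y_i\le d_{j+1}+\ell-Y_{j+1}+5U_j^2$. Its internal entries have exponent at most $-O_j+11U_j^2$. Therefore
$$O_j\ge30U_j^2\ \Longrightarrow\ \text{all internal entries at }S_j\text{ are inactive}.\tag{14}$$

**Step 3: The collisions.** Let $\Theta_j=j^4U_j$, and let $\tau_j$ be the time at which link $j$ first becomes active. We prove by descending induction that the links become active in order, with
$$\tau_j\le20\sum_{i=j}^J\Theta_i,\qquad W_j(\tau_j)\ge u_jU_j.\tag{15}$$
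Here $u_J=0.9999$ and $u_j=u_{j+1}-C_1j^{-3/2}$ for an absolute constant $C_1$. We choose $j_0$ large enough that every $u_j\ge0.999$.

The time bound in (15) is $O(\sqrt E)$. Before $\tau_{j_0}$, all three pairs are at rest. Hence $k_1$ cannot interrupt the induction. The time bound is also at most $20J^5U_j$, so the error in (12) is $O(U_j^2)$ at stage $j$.

For $j=J$, equation (10) gives $W_J=(1+o(1))U_J$ until $\tau_J$. The next cluster is at rest, and Lemma 3.1 forces the link to be active once $Y_J\ge d_J+6U_J^2$. Since $d_J=10U_J\Theta_J$, equation (12) proves (15).

Suppose that the claim holds for $j+1$, and measure $s$ from $\tau_{j+1}$. At this time $B_j$ is at rest. Write $U=U_j$ and
$$u=u_{j+1}U_{j+1}\in[U/2,U],\qquad\alpha=\frac{|S_j|}2\Big(\frac1{M_j}+\frac1{M_{j+1}}\Big),\qquad s^*=\frac{2u}\alpha\in[\Theta_j,4\Theta_j].$$
For $s\le s^*$ we have $Y_j\le4.04U\Theta_j+O(U^2)$. As $d_j=10U\Theta_j$, link $j$ is still inactive when $j_0$ is large.

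Use (10), (11) and $\Delta I_{j+2}\ge0$. Since $\sqrt{|S_j|E}/M_j=U/j^2$, they give
$$W_{j+1}-W_j\ge u-\alpha s-O(U/j^2).$$
By (12) and (13),
$$O_j\ge us(1-s/s^*)-O(j^2U^2).$$
We have $us^*\ge j^4U^2/2$. Hence (14) applies throughout $[0,s^*]$, except for an initial and a final fraction $O(j^{-2})$. The equality case of (11) gives
$$I_{j+1}(s^*)\ge|S_j|s^*\big(1-O(j^{-2})\big).$$

From $s^*$ until link $j$ becomes active, $I_j$ is negligible and $I_{j+1}$ cannot decrease. Equation (10) therefore gives
$$W_j\ge\frac{|S_j|s^*}{2M_j}\big(1-O(j^{-2})\big)=u_{j+1}U\,\frac{2\sqrt{M_jM_{j+1}}}{M_j+M_{j+1}}\big(1-O(j^{-2})\big).$$
Because $\log(M_{j+1}/M_j)=O(j^{-3/4})$, the last fraction is $1-O(j^{-3/2})$. This proves the velocity bound in (15).

Before $s^*$, equation (10) gives $W_j\ge-O(U/j^2)$. After $s^*$, and until link $j$ is active, $W_j\ge0.999U$. Thus $Y_j$ would reach $d_j+6U^2$ within further time $16\Theta_j$, which forces the link to be active. This completes the induction.

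**Step 4: Releasing one row.** Now write $U=U_{j_0}$ and measure $s$ from $\tau_{j_0}$. For $s\le6\sqrt E$, up to $k_1$, equations (10) and (11) with $|S_{j_0-1}|=1$ give
$$W_{j_0}\ge0.999U-O\big(U/\sqrt{M_{j_0}}\big)\ge0.998U.$$
This is our last requirement on $j_0$. From now on $j_0$ is fixed, so $U$ and $\sqrt E$ have the same order.

The kinetic part of $V_k$ is at least $(0.996-o(1))E$. Hence $G(x^k)\le0.0051E$, and (4) gives $G(y^k)\le0.011E$. Lemma 3.1 now applies to $B_{j_0}$ with $\rho=(0.011+o(1))U^2$.

At time zero, link $j_0$ is active and $p_1'$ is at rest, so $Y_{j_0}\ge d_{j_0}-\rho-13\ell$. At later times, the bound on link entries gives $y_{p_1'}\le d_{j_0}+\ell-Y_{j_0}+\rho$. By (12),
$$y_{p_1'}\le0.023U^2-0.9Us.$$
In particular, $y_{p_1'}\le-U^2/8$ for $s\ge U/5$.

Until time $U/5$, (R3) gives $y_{p_1}\le U^2/50+o(U^2)$, so $(p_1,p_2')$ is inactive. At time $U/5$ we also have $|w_{p_1}|\le2\sqrt E$ and $q_{p_1}\ge-E$. The latter follows from (3), $\psi(y_{p_1}+y_{p_1'})\le0.011E$ and $y_{p_1'}<0$.

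As long as $(p_1,p_2')$ is inactive, $y_{p_1}\le U^2/10$. From time $U/5$ onward, $(p_1,p_1')$ is then inactive as well, and $p_1$ moves freely. Up to an error $o(U^2)$, its position follows a parabola $Q(s)$ with $Q''=1$. Its velocity is $Q'(s)+o(U)$.

The initial bounds show that $Q$ exceeds $E$ within further time $5\sqrt E$. Thus $k_1$ is caused by $(p_1,p_2')$ becoming active. At that iteration $Q=U^2/10+o(U^2)$, so $Q'>0$ and
$$(Q')^2\ge2\big(U^2/10-U^2/50\big)-o(U^2).$$

Let $\zeta^k$ be the exponent of $(p_1,p_2')$. At $k_1$, the second and third pairs are at rest, and
$$w_{p_1}\ge U/3,\quad|w_{p_1}|,|w_{p_1'}|\le2\sqrt E,\quad y_{p_1}+y_{p_1'}\le-U^2/50,\quad\zeta^{k_1}=-12\ell+O(1).\tag{16}$$
We now condition on the history up to $k_1$. The energy bound is not needed again.

**Step 5: A large update.** Consider the next $\ell^2N$ iterations, whose duration is at most $2\gamma\ell^2$. By (R3), the positions of $p_1,p_1'$ increase by at most $O(\ell^2)$. Those of $p_2,p_2'$ increase by at most $O(\gamma^2\ell^5)=o(1)$.

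Therefore $(p_1,p_1')$ and $(p_2,p_3')$ stay inactive, and $X_{p_2p_2'}\le2$. Apart from the term $e^{\zeta^k}$, the partial derivatives at $p_1,p_2,p_2'$ have absolute value at most $2$. By (9), these bounded parts change the velocities by $O(\gamma\ell^3)$ and the positions by $o(1)$.

Let $v=\gamma U/6=1/(60\sqrt{M_{j_0}})$, which is an absolute constant. Define
$$\Gamma_k=\sum_{k_1\le k'<k}\gamma_{k'}^2e^{\zeta^{k'}}\mathbf 1_{i_{k'}\in\{p_1,p_2'\}}.$$
In (7), the term $e^\zeta$ has reduced $w_{p_1}+w_{p_2'}$ by at most $\Gamma_k/\gamma$. Its direct contribution to $q_{p_1}+q_{p_2'}$ is $-\Gamma_k$.

While $\Gamma_k\le v/2$, equation (16) shows that $w_{p_1}+w_{p_2'}-U^2/(10\sqrt T)$ lies in $[U/6,3\sqrt E]$. This is the velocity of $t_k\zeta^k/T$. Consequently, for $k_1\le k'\le k$ with $\Gamma_k\le v/2$,
$$v(k-k')/N-1\le\zeta^k-\zeta^{k'}\le(k-k')/N+1.\tag{17}$$

Let $k_2$ be the first iteration with $\Gamma_k>v/2$ or $\gamma^2e^{\zeta^k}\ge v^2/200$. Since $\gamma^2\ge1/R$, equation (17) gives $k_2-k_1=O(\ell N)$. Applying (17) backward from $k_2-1$ gives
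$$\sum_{k_1\le k<k_2}\gamma_k^2e^{\zeta^k}\le\frac{4ev^2}{200}\sum_{i\ge0}e^{-vi/N}\le\frac{evN}{25}.$$
Each iteration samples $p_1$ or $p_2'$ with probability $2/N$. Hence $\mathbb E\Gamma_{k_2}\le2ev/25<v/4$. With probability at least $1/2$, we therefore have $\Gamma_{k_2}\le v/2$, and so $\gamma^2e^{\zeta^{k_2}}\ge v^2/200$.

Condition on this outcome. Consider the event that neither $p_1$ nor $p_2'$ is sampled for the next $\lceil5N(\log\ell)/v\rceil$ iterations, and that $p_2'$ is then sampled within $N$ iterations and before $p_1$. Its probability is at least
$$(1-2/N)^{\lceil5N(\log\ell)/v\rceil}\cdot\tfrac12(1-e^{-2})\ge\ell^{-11/v}.$$
During this wait, $\Gamma_k$ is unchanged. When $p_2'$ is sampled, (17) gives $\gamma^2e^\zeta\ge v^2\ell^5/(200e)\ge2\ell^3$. Immediately after the update,
$$q_{p_2'}\le-\ell^3,\qquad w_{p_2'}\le-\ell^3/\gamma,\qquad|q_{p_2}|=o(1),\qquad|w_{p_2}|=O(\gamma\ell^3).$$

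**Step 6: Overflow.** Measure time from this update. For $s\le\ell^3/(2\gamma)$, (R3) gives
$$q_{p_2}+q_{p_2'}\le-\ell^3+o(1)-(1-o(1))\ell^3s/\gamma+(1+o(1))s^2\le-\ell^3/2.$$
Thus $p_2$ moves freely until $(p_2,p_3')$ becomes active. That link has cost $\ell^6/(32\gamma^2)$, and $p_3'$ is at rest. It therefore becomes active at time $(1+o(1))\ell^3/(4\gamma)$, with
$$w_{p_2}=(1+o(1))\ell^3/(4\gamma).$$

With conditional probability $(1-2/N)^N\ge1/10$, neither endpoint is sampled in the next $N$ iterations. Over these iterations $t_k$ increases by at least $\gamma\sqrt T$. The link's cost is $o(\sqrt T)$ by (8), so (2) makes its exponent at least $\ell^3/5$. This is an overflow.

The total elapsed time is $O(\ell^3\sqrt E)$. The product of the conditional probabilities is at least
$$\frac1{4000}\cdot\frac12\cdot\ell^{-11/v}\cdot\frac1{10}\ge\ell^{-12/v}.$$
The lemma follows with $\kappa_0=12/v$, which depends only on $j_0$. ∎

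### A.4 Proof of Theorem 3.6

At a minimizer $u^*$ of $F$, each row satisfies $e^{u_i^*}\sum_je^{u_j^*-c_{ij}}=b_i$. Hence any two row coordinates differ by $O(R)$. Shifting along $\sigma$ makes one of them zero, and the column equations then give $\|u^*\|_\infty=O(R)$.

Let $G=F-F(u^*)$ and $S(y)=\sum_{i,j}X_{ij}(y)$. We have $G(0)=O(nR)$ and $\|u^*\|^2=O(nR^2)$. Minimizing $F$ over a common shift of the rows gives $G(y)\ge n\psi(\log(S(y)/n))$. By (3),
$$S(y)\le3n/2+2G(y).\tag{18}$$

Call iteration $k$ *safe* if $h_k\max\{S(y^k),2n\}\le1/2$. Since $b_i\le n$, the coordinate curvature is then at most $1/(2h_k)$ throughout the step. For $u\in\{0,u^*\}$, put
$$\Phi_k^u=t_{k-1}G(x^k)+\tfrac12\|z^k-u\|^2.$$
At a safe iteration, the calculation in Lemma 3.2, with $\xi=0$ and reference point $u$, gives
$$\mathbb E_k\Phi_{k+1}^u\le\Phi_k^u+a_kG(u)-\tfrac18\mathbb E_k(Na_kg_k)^2.\tag{19}$$

Let $k_1$ be the first index with $t_{k_1}\ge\ell R^2$. Stop after that update, or at the first unsafe iteration. We have $\sum_{k\le k_1}\theta_k\le1+\log(t_{k_1}/t_0)=O(\ell)$. By (6) and (19), with probability $1-o(1)$, the stopped processes satisfy
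$$\Phi_k^{u^*}\le\ell^{3/2}nR^2,\qquad\Phi_k^0/t_{k-1}\le\ell^{3/2}nR\qquad(k\ge1).$$

On this event, take $u=0$ if $t_{k-1}\le R$ and $u=u^*$ otherwise. For either schedule, $V=\Phi_k^u/t_{k-1}$ satisfies $h_kV\le2\ell^{-1/2}$. By (1), $\theta_k\|z^k-u\|\le1/N$. Convexity of $S$ and (18) give
$$S(y^k)\le2\big(S(x^k)+S(u)\big)\le7n+4V.$$
Thus iteration $k$ is safe. Iteration zero is also safe, so no unsafe iteration occurs.

The sum $\sum_{k\le k_1}a_k\nabla F(y^k)$ equals $-z^{k_1+1}$ plus a martingale. By (19), the stopped martingale has second moment $O(nR^2)$. With probability $1-o(1)$, the sum therefore has norm $O(\ell^{3/4}\sqrt nR)$. The marginal error at $k_1$ is
$$\frac1{t_{k_1}}\Big\|\sum_{k\le k_1}a_k\nabla F(y^k)\Big\|_1=O\Big(\frac n{\ell^{1/4}R}\Big)\le\frac{n\varepsilon}{16}.$$
Hence $K\le k_1$.

It remains to apply (1). Schedule (i) takes $O(n^{3/2}R\ell)$ iterations to reach $t_k=R$, and the same number for each doubling up to $R^2$. The remaining increase takes $O(n^{3/2}R\ell^{3/2})$ iterations. Thus $k_1=O(n^{3/2}R\ell^2)$. For schedule (ii), $k_1=O(n^{3/2}R^{3/2}\ell^{3/2})$. ∎

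### A.5 Proof of Proposition 4.1

Here $R=\Theta(1/\varepsilon)$. We apply Lemma 3.3 to the four pairs with $\hat h=h$ and $\nu=1/100$.

First suppose that $h<\ell^7/R$. Take $f=\varepsilon$ and $t=R^2/\ell$, so that $\mu=o(1)$. With probability $1-o(1)$, all coordinates are $o(R)$ and no pair is touched while $t_k\le t$. Lemma 3.4(i) and (1) give
$$K+1\ge N\sqrt{t/h}\ge8R^{3/2}/\ell^4.$$

Now suppose that $h\ge\ell^7/R$. Choose $v\ge\ell^2$ with $v^3\le hR/\ell$, and set
$$f=\frac{v^2}{hR},\qquad t=\frac{2R}f\le\frac{R^2}{\ell^4}.$$
Every pair has $\mu=O(fv+R^{-8})=O(1/\ell)$. With probability $1-o(1)$, while $t_k\le t$ and up to and including the first touch, a pair of imbalance $f'$ satisfies
$$y_i^k=\sigma_if't_k/2+o(R),\qquad z_i^k=\sigma_if't_k+o(R).$$

The first touch therefore occurs at $t_k=(1+o(1))R/f$. It joins the row $i$ of the pair with imbalance $f$ to the column $j$ of the pair with imbalance $-f$. The other two pairs are untouched through this iteration. By Lemma 3.4(i), the marginal error so far is at least $f-R^{-10}\ge n\varepsilon$.

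At this iteration, $z_i^k+z_j^k-R=(1+o(1))R$. With probability $3/4$, neither $i$ nor $j$ is sampled. Equation (1) gives $\theta_{k+1}R=(1+o(1))v/8$, so (2) gives
$$\log X_{ij}(y^{k+1})\ge(1-o(1))v/8-12\ell\ge v/10.$$
By Lemma 3.4(ii), the marginal error remains at least $n\varepsilon$ through iteration $e^{v/30}$.

Taking $v=\ell^2$ proves the first statement. For $h=1/16$, taking $v=R^{0.3}$ proves the second. ∎
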